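# Strictly Feasible Flow Matching via Bouncing Dual Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian dual flows (LDF) impose inequality constraints on a pre-trained flow matching model by integrating a multiplier together with the sample. Existing guarantees say that the violation tends to zero. They do not say whether corrected samples end inside the feasible set or pile up on its boundary. We show that the scale of the constraint decides this. For one convex constraint $h\le 0$ and a generic model, almost every sample is strictly feasible if $1/2<\|\nabla h\|<2.6075\ldots$ on the boundary, and the correction then switches off before the terminal time. Both constants are sharp. Below the window a positive fraction of samples can approach the boundary from outside, and above it they can bounce on it infinitely often. We then add one linear term to the dual equation. After scaling the constraints, the modified flow is almost surely strictly feasible for a generic model on every compact set defined by finitely many smooth convex constraints with a Slater point.

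## 1 Introduction

Flow matching (Lipman et al., 2023) generates samples by integrating a learned vector field. In robotics and planning, the samples must often obey inequalities, such as clearances and actuator limits, that were unknown during training. Kurtz & Davydov (2026) introduced LDF for this purpose. It appends a multiplier to the generative ODE and needs only one additional vector-Jacobian product (VJP) per evaluation.

A vanishing violation, however, leaves a basic question open: *does the sampler put probability mass on the boundary?* A density conditioned on a region puts none there. A sample on the boundary has no safety margin, and one that approaches from outside is infeasible wherever the integration is stopped.

One might expect LDF to produce such samples, since its multiplier is designed to drive the residual to zero. But the multiplier has memory and keeps pushing after feasibility is restored, so the sample bounces. The outcome depends on whether the model can carry the sample back to the boundary in the time that remains.

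Our contributions are the following:

- We find the window of constraint scales in which LDF generically puts no mass on the boundary (Theorem 2). It does not depend on the model, the dimension or the penalty weight. The result allows nonconvex constraints and includes a sufficient condition at corners.
- We show that both ends of the window are sharp, and that faster dual schedules $(1-t)^{-p}$ with $p>2$ have no window (Theorem 5).
- We prove that for convex constraints in the window, almost every sample follows the uncorrected model on a final time interval (Theorem 3).
- We introduce an undamped dual flow with this guarantee for any number of convex constraints, however ill-conditioned or redundant (Corollary 4).

Sections 2 and 3 cover earlier work and the setting. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

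**Dual methods for generation.** The closest work is Kurtz & Davydov (2026). They prove that a slack formulation of LDF has vanishing violation when the constraint Jacobian has full rank and varies little. Their experiments use reduced dynamics whose analysis they leave open. We study those dynamics, using their logarithmic change of time. Other recent methods use multipliers for distribution-level constraints (Hadou et al., 2026; Huan et al., 2026) or within an optimal control subproblem (Khalafi et al., 2026). We know of no earlier result on the boundary mass of a dual flow.

**Projections, barriers and reparametrizations.** Projection samplers (Christopher et al., 2024; Utkarsh et al., 2025) send infeasible points to the boundary, and are known to bias the output (Rochman-Sharabi & Louppe, 2026). Tightening the constraint only moves the pile to a different surface. Barrier filters (Dai et al., 2025; Gadginmath et al., 2026) certify membership in the closed feasible set using a quadratic program at each step. Mirror and reflected models (Liu et al., 2023; Xie et al., 2024) need the constraint during training.

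**Finite convergence in convex feasibility.** Overshooting a constraint to reach the interior goes back to the relaxation method of Agmon (1954) and Motzkin & Schoenberg (1954). Bauschke et al. (2015) prove related results for Douglas–Rachford splitting. We find that a bounce of LDF acts as a relaxed projection. In our setting a drift opposes the overshoot, which creates the upper threshold.

**Dynamical systems.** Our energy estimates are the classical ones for saddle flows (Arrow et al., 1958; Qu & Li, 2019). The lower threshold is the oscillation threshold of Euler's equation (Kneser, 1893). The corner argument uses the multiplier idea of Popov (1961), and our notion of a generic model follows Hunt et al. (1992).

## 3 Background

*Flow matching.* A trained field $v_\theta$ generates a sample by solving $\dot x_t=v_\theta(x_t,t)$ on $[0,1]$ from $x_0\sim\mathcal N(0,I)$.

*Constraints.* Let $h:\mathbb R^n\to\mathbb R^k$ have Jacobian $J_h$, and let $C=\{h\le0\}$. A *boundary point* is a point $y\in C$ whose active set $\mathcal I=\{i:h_i(y)=0\}$ is nonempty. Index sets used as subscripts select rows, so $J_{\mathcal I}$ is the Jacobian of $h_{\mathcal I}$. At a boundary point we write $A=J_{\mathcal I}(y)J_{\mathcal I}(y)^\top$.

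*Generic models.* Fix any $\epsilon_0>0$. Let $\xi_1,\xi_2,\dots$ be independent and uniform on the ball of radius $\epsilon_0$ in $\mathbb R^n$, and set

$$
w(t)=\sum_{j\ge1}8^{-j}\phi_j(t)\,\xi_j,\qquad \phi_j(t)=\big(1-2^j(1-t)\big)_+^2 . \tag{1}
$$

Then $\|w\|_\infty+\|\dot w\|_\infty<\epsilon_0$. A property holds for a *generic model* if, for every $v_\theta$, it holds for $v=v_\theta+w$ with probability one. The perturbation is drawn once and shared by all samples.

*Objective.* We ask when $x_1:=\lim_{t\to1^-}x_t$ exists and is *strictly feasible*, meaning $h(x_1)<0$.

## 4 Bouncing Dual Flows

Consider first one affine constraint with gradient norm $\sigma$, and a model that increases $h$ at a constant rate $b>0$. Under a quadratic penalty with any weight $c(t)$, the residual obeys $\dot h=b-c(t)\sigma^2h_+$. Once it reaches zero it never becomes negative again. Projecting the velocity has the same defect. A dual variable can behave differently.

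### 4.1 The Dynamics

Fix a penalty $c>0$ and a *damping* $\gamma\in[0,1]$, and put $q=1-\gamma$. We study

$$
\dot x_t=v(x_t,t)-J_h(x_t)^\top\mu_t,\qquad
\dot\lambda_t=\frac{\mu_t-\lambda_t}{c(1-t)^2}+\frac{q\,\lambda_t}{1-t},\qquad
\mu_t=\big(\lambda_t+c\,h(x_t)\big)_+ . \tag{2}
$$

We take $\lambda_0=0$ unless stated otherwise, and always $\lambda_0\ge0$, which keeps $\lambda_t\ge0$. The case $\gamma=1$ is the reduced LDF of Kurtz & Davydov (2026, Eq. 7) at their recommended exponent $p=2$. We call $\gamma=0$ the *undamped* flow. The extra term requires no further evaluation of $v$ or $h$.

Let $\tau=-\log(1-t)$, and let a prime denote $d/d\tau$. With $\eta=(1-t)\lambda$ and $r=(\mu-\lambda)/c=\max(h,-\lambda/c)$, the dual equation becomes

$$
\eta'=r-\gamma\eta . \tag{3}
$$

*A single bounce.* We measure the residual in units of the remaining time, $H=h/(1-t)$. Near a boundary point with one active constraint, freeze $\sigma=\|\nabla h\|$ and $b=\nabla h\cdot v$, and let $\tau\to\infty$. This suggests the model system

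$$
\hat H'=\hat H+b-\sigma^2\hat\lambda,\qquad \hat\lambda'=\hat H+q\hat\lambda+\hat\nu,\qquad \hat\lambda,\hat\nu\ge0,\quad\hat\lambda\hat\nu=0 . \tag{4}
$$

Define $\sigma_*(\gamma)$ as the unique root in $(\gamma/2,\infty)$ of

$$
\frac{\sqrt{4\sigma^2-\gamma^2}}{2-\gamma}\,\log\sigma+\arccos\frac{\gamma}{2\sigma}=2\pi . \tag{5}
$$

Numerically, $\sigma_*(1)\approx2.6075$ and $\sigma_*(0)\approx3.644$.

**Lemma 1 (One bounce).** *Let $b>0$ and $\sigma>\gamma/2$. Solve the two differential equations in (4) with $\hat\nu=0$, starting from $(0,0)$. Then $\hat\lambda$ is positive on an interval $(0,L)$ and crosses zero transversally at $L$. Write $\hat H(L)=-Rb$. Then $R>1$ if $\sigma<\sigma_*(\gamma)$, and $0<R<1$ if $\sigma>\sigma_*(\gamma)$.*

In the model system, a sample that reaches the boundary at time $t_0$ would have ended at $h=b(1-t_0)$ without correction. After one bounce it is heading for

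$$
h=-\rho\,b(1-t_0),\qquad \rho=(R-1)e^{-L}. \tag{6}
$$

A bounce therefore applies a projection with relaxation parameter $1+\rho$ to the predicted endpoint. If $\rho>0$ the sample escapes. If $\rho<0$ it returns, and the bounce repeats on a shorter time scale.

### 4.2 Theoretical Analysis

The first assumption below is in force throughout. The second is needed only for global conclusions.

- **(A1)** *Smoothness:* $h\in C^2(\mathbb R^n;\mathbb R^k)$ and $v_\theta\in C^1(\mathbb R^n\times[0,1];\mathbb R^n)$.
- **(A2)** *Convexity and growth:* each $h_i$ is convex, $h(z)<0$ for some $z$, and $\|v_\theta(x,t)\|\le B(1+\|x\|)$ for some $B$.

We call a boundary point *repelling* if it satisfies both of the following conditions.

- **(W1)** *Lower bound:* $m^\top Am>\frac{\gamma^2}{4}\|m\|^2$ for every nonzero $m\ge0$. If $\gamma=1$, we also require $A$ to be invertible.
- **(W2)** *Upper bound:* either $A$ is diagonal with entries below $\sigma_*(\gamma)^2$, or $A\preceq I$.

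With one active constraint, these reduce to $\gamma/2<\|\nabla h_i(y)\|<\sigma_*(\gamma)$.

Under (W1), for $S\subset\mathcal I$ and $i\in\mathcal I\setminus S$, define

$$
G_{S,i}=\nabla h_i-J_S^\top(J_SJ_S^\top+qI)^{-1}J_S\nabla h_i ,
$$

with $G_{\emptyset,i}=\nabla h_i$. This vector is nonzero. For $q=0$ this follows from linear independence, and for $q>0$ from the identity $G_{S,i}=q(J_S^\top J_S+qI)^{-1}\nabla h_i$. We call $y$ *degenerate* if $G_{S,i}(y)\cdot v(y,1)=0$ for some such $S,i$. With one active constraint, this means that the terminal velocity is tangent to the boundary.

**Theorem 2 (No sticking inside the window).** *Assume (A1).*

*(a) Fix any initial condition. With probability one over $w$, the trajectory of (2) with $v=v_\theta+w$ does not converge to a repelling point.*

*(b) Let $v=v_\theta$. The initial conditions $(x_0,\lambda_0)\in\mathbb R^n\times\mathbb R^k_+$ whose trajectories converge to a nondegenerate repelling point form a Lebesgue null set.*

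The proof has three parts. Condition (W1) forces a trajectory that ends on the boundary to have bounded multipliers. Condition (W2) then excludes endless bouncing at nondegenerate points. The remaining ways of reaching the boundary have probability zero.

**Theorem 3 (Strict feasibility).** *Under (A1)–(A2), every trajectory of (2) has finite length and a limit $x_1\in C$. Suppose also that every boundary point is repelling. Then for a generic model and almost every $x_0$, there is $T<1$ such that*

$$
h(x_t)<0\ \text{ on }[T,1],\qquad \mu_t=0\ \text{ on }[T,1). \tag{7}
$$

*If in addition no boundary point is degenerate for $v_\theta$, and $(x_0,\lambda_0)$ has a density, then (7) holds almost surely for $v=v_\theta$ itself, and $x_1$ has a density.*

In particular, the probability that $x_t$ is exactly feasible tends to one as $t\to1^-$, without a final projection.

For $\gamma=1$, ill-conditioning at a corner can make (W1) and (W2) incompatible under any common rescaling of the constraints. Removing the damping removes this obstacle.

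**Corollary 4 (The undamped flow).** *Let $\gamma=0$, assume (A1)–(A2), and suppose $\|J_{\mathcal I}(y)\|_2\le1$ at every boundary point. Then (7) holds for a generic model and almost every $x_0$.*

Indeed, convexity gives $\nabla h_i(y)\cdot(y-z)\ge-h_i(z)>0$ for active $i$, which implies (W1). If $C$ is compact or $h$ is affine, the norm bound can be arranged by dividing $h$ by a constant. No rank condition is needed.

### 4.3 Sharpness

**Theorem 5 (Sticking outside the window).** *Assume (A1). Suppose that some uncorrected trajectory is strictly feasible on $[0,1)$ and ends at a point $y$ where only $h_1$ is active, with $b=\nabla h_1(y)\cdot v(y,1)>0$. Let $\sigma=\|\nabla h_1(y)\|$. In each case below, $h_1(x_1)=0$ for a nonempty open set of $x_0$, and hence with positive probability.*

1. *If $\sigma<\gamma/2$, these samples are infeasible at all times $t<1$ close to $1$.*
2. *If $\sigma>\sigma_*(\gamma)$, their correction switches on and off infinitely often.*
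3. *If $\gamma=1$ and $(1-t)^2$ in (2) is replaced by $(1-t)^p$ with $p>2$, the conclusion of case 2 holds for every $\sigma>0$.*

The hypothesis persists under uniformly small perturbations $w$, as one sees by integrating backward from $y$. It holds for a small constant outward field at any boundary point with one active constraint and nonzero gradient. Thus neither end of the window can be moved outward, even for generic models.

*The slack formulation.* For $k=1$, the slack dynamics of Kurtz & Davydov (2026, Eq. 6) have no upper threshold. Their slack obeys $\dot s=-cs+(-\lambda-ch)_+$ with $s\ge0$, so $s_t\to0$ forces $s\equiv0$ and $\lambda+ch\ge0$ throughout. The trajectory then solves (2) with $\gamma=1$ and never switches. By Lemma 10 below, it converges to a boundary point with $\|\nabla h\|>1/2$ with probability zero over $w$. The two formulations can therefore differ qualitatively, however large $c$ is.

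## 5 Examples

**A ball.** For data $\mathcal N(0,4I)$, the exact flow matching trajectories under linear interpolation are $x_t=\sqrt{(1-t)^2+4t^2}\,x_0$, and $v_\theta(x,1)=x$. Impose $h(x)=\|x\|^2-\ell^2\le0$. Every boundary point has $\sigma=2\ell$ and $b=2\ell^2$, and satisfies the hypothesis of Theorem 5. For $\gamma=1$ the window is $1/4<\ell<1.3037\ldots$. After a sufficiently small generic perturbation, LDF puts no mass on the sphere when $\ell=1.30$, and positive mass on it when $\ell=1.31$.

**A half-plane.** The constraint in the inequality-constrained star experiment of Kurtz & Davydov (2026) has $\sigma=1$, inside the window. Multiplying it by $3$ preserves the feasible set and moves it outside.

**Size of a bounce.** Table 1 evaluates (6). At these scales the undamped flow leaves a much larger margin.

| | $\sigma=1$ | $\sigma=2$ | $\sigma=3$ |
|---|---|---|---|
| $\gamma=1$ | $(4.92,\ 0.081)$ | $(2.45,\ 0.065)$ | $(1.68,\ -0.045)$ |
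| $\gamma=0$ | $(3.94,\ 0.697)$ | $(2.18,\ 0.354)$ | $(1.53,\ 0.115)$ |

*Table 1: Approximate values of $(L,\rho)$ for the model system (4).*

One bounce divides the remaining time by $e^L$, which is about $137$ for $\gamma=\sigma=1$. A uniform grid of 100 steps cannot resolve this, so a grid uniform in $\tau$ is a more natural choice.

## 6 Conclusion

The scale of a constraint determines whether LDF generically leaves samples on the boundary. With one active constraint the window is exact apart from its two endpoints. The undamped flow extends strict feasibility to general convex constraints at the same cost per evaluation.

Our results concern the exact ODE, and they do not identify the output with the conditional data distribution. Theorem 2 also needs either a generic model or a random initial multiplier. Natural next steps are to analyze discretizations and to find the best upper bound at non-orthogonal corners, where we do not claim that $A\preceq I$ is optimal.

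## A Proofs

The letter $K$ denotes a finite constant that may change between occurrences. From the definitions,

$$
\mu=\lambda+cr\ge0,\qquad r\ge h,\qquad \mu\cdot(r-h)=0. \tag{8}
$$

An *excursion* of constraint $i$ is a connected component of $\{t:\mu_i>0\}$. A trajectory *settles* if, for some $S$, we have $\mu_S=\lambda_S+ch_S$ and $\mu_{S^c}=0$ at all times close to $1$.

### A.1 Proof of Lemma 1

Put $\beta=1-\gamma/2$, $\omega=\sqrt{\sigma^2-\gamma^2/4}$ and $\kappa=\beta+\mathrm i\omega$. Eliminating $\hat H$ gives $\hat\lambda''-2\beta\hat\lambda'+|\kappa|^2\hat\lambda=b$ with zero initial data. Hence

$$
\hat\lambda(s)=\frac b{|\kappa|^2}\Big[1-e^{\beta s}\Big(\cos\omega s-\frac\beta\omega\sin\omega s\Big)\Big],\qquad
\hat\lambda'(s)=\frac b\omega e^{\beta s}\sin\omega s .
$$

This function increases until $\pi/\omega$ and then decreases to a negative value at $2\pi/\omega$. Its first positive zero $L\in(\pi/\omega,2\pi/\omega)$ is therefore simple. It follows that $R=-e^{\beta L}\sin(\omega L)/\omega$ is positive and continuous in $\sigma$. Together with $\hat\lambda(L)=0$, this formula gives

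$$
e^{\kappa L}=1-R\kappa .
$$

If $R=1$, the right side is $\gamma/2-\mathrm i\omega$. Then $\beta L=\log\sigma$ and $\omega L=2\pi-\arccos(\gamma/(2\sigma))$, so (5) holds. The left side of (5) is at most $\pi/2$ for $\sigma\le1$ and increases strictly to infinity for $\sigma\ge1$. It thus has exactly one root.

As $\sigma\downarrow\gamma/2$ we have $L\to\infty$ with $\kappa$ bounded, so $R\to\infty$. As $\sigma\to\infty$ we have $R\le e^{2\pi\beta/\omega}/\omega\to0$. Continuity completes the proof. ∎

### A.2 Trajectories That End on the Boundary

**Lemma 6 (Inactive constraints).** *If $x_t\to y$ and $h_i(y)<0$, then $\lambda_i$ is bounded and $\mu_i=0$ for $t$ close to $1$.*

*Proof.* Consider times so late that $h_i\le-\epsilon<0$ and $c(1-t)<1$. While $\lambda_i\ge c\epsilon/2$, equation (3) gives $\eta_i'\le-\epsilon/2$. This cannot continue forever, because $\eta_i\ge0$. At $\lambda_i=c\epsilon/2$, equation (2) gives $\dot\lambda_i<0$. So eventually $\lambda_i\le c\epsilon/2$, and then $\lambda_i+ch_i<0$. ∎

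**Lemma 7 (Start of an excursion).** *Suppose an excursion of constraint $i$ starts at a time $t>0$ with $2c(1-t)\le1$ and $|\dot h_i|\le K$. Then $\lambda_i=c|h_i|\le2c^2K(1-t)^2$ at that time. In case 3 of Theorem 5, the same holds with exponent $p$.*

*Proof.* The $C^1$ function $\lambda_i+ch_i$ vanishes there and has nonnegative derivative. Thus $0\le-\lambda_i/(2c(1-t)^2)+cK$. The argument for $p>2$ is identical. ∎

**Lemma 8 (Bounded multipliers).** *If $x_t$ converges to a boundary point $y$ satisfying (W1), then $\lambda_t$ is bounded and $\|x_t-y\|\le K(1-t)$.*

*Proof.* By Lemma 6 we may discard the inactive constraints and work near $t=1$.

**Step 1 (A positive weight).** A minimizer $m$ of $m^\top(A-\frac{\gamma^2}4I)m$ on the simplex has $(A-\frac{\gamma^2}4I)m>0$ componentwise, by (W1) and the optimality conditions. Perturb it so that also $m>0$. There is then $a_0>\gamma^2/4$ such that $J_{\mathcal I}(x)J_{\mathcal I}(x)^\top m\ge a_0m$ for $x$ near $y$. Since $\mu\ge0$ and $\mu-\lambda$ is bounded,

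$$
\frac d{dt}(m\cdot h)\le K-a_0\,m\cdot\lambda .
$$

Integrate up to time $1$, where $h\to0$. This shows that $U:=\int_t^1m\cdot\lambda\,dt$ is finite and that $m\cdot h\ge a_0U-Ke^{-\tau}$.

**Step 2 (Oscillation).** We have $U'=-m\cdot\eta$. By (3) and $r\ge h$,

$$
f:=U''+\gamma U'+a_0U\le Ke^{-\tau}.
$$

Let $\omega_0=\sqrt{a_0-\gamma^2/4}$ and $L_0=\pi/\omega_0$. Variation of constants over this half period gives

$$
U(\tau+L_0)+e^{-\gamma L_0/2}U(\tau)=\int_0^{L_0}e^{-\gamma s/2}\,\frac{\sin\omega_0s}{\omega_0}\,f(\tau+L_0-s)\,ds\le Ke^{-\tau}.
$$

Since $U\ge0$, we obtain $U\le Ke^{-\tau}$.

**Step 3 (A pointwise bound).** Step 1 and (3) give $(m\cdot\eta)'+\gamma\,m\cdot\eta\ge-Ke^{-\tau}$. Therefore

$$
U(\tau)\ge\int_\tau^{\tau+1}m\cdot\eta\ \ge\ e^{-1}m\cdot\eta(\tau)-Ke^{-\tau}.
$$

Hence $\lambda=e^\tau\eta$ is bounded. So are $\mu$ and $\dot x$. ∎

**Lemma 9 (No endless bouncing).** *A trajectory that converges to a nondegenerate repelling point settles.*

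*Proof.* Discard the inactive constraints, and put $H=h_{\mathcal I}/(1-t)$ and $b=J_{\mathcal I}(y)v(y,1)$. By Lemma 8, $H$ and $\lambda$ are bounded, and

$$
H'=H+b-A\lambda+O(e^{-\tau}),\qquad \lambda'=H+q\lambda+\nu,\qquad \nu=(-H-e^\tau\lambda/c)_+ . \tag{9}
$$

In particular $\nu$ and $\lambda'$ are bounded. If $\nu_i>0$, then $\lambda_i<ce^{-\tau}|H_i|$ and $\lambda_i'=(q-e^\tau/c)\lambda_i$. Thus, for large $\tau$,

$$
0\le\lambda_i\nu_i\le Ke^{-\tau},\qquad \lambda_i'\nu_i\le0 . \tag{10}
$$

**Case 1 ($A$ diagonal with entries below $\sigma_*^2$).** Fix $i$. Nondegeneracy gives $b_i\ne0$. System (4), with $\sigma^2=A_{ii}$ and $b=b_i$, has an unbounded solution starting at $(0,0)$:

- If $b_i<0$, take $\hat\lambda=0$ and $\hat H=-\hat\nu=b_i(e^s-1)$.
- If $b_i>0$, follow Lemma 1 until $L$, then take $\hat\lambda=0$ and $\hat H=-\hat\nu=-b_i-(R-1)b_ie^{s-L}$. Here $R>1$.

Suppose that excursions of constraint $i$ start at arbitrarily late times $\tau_a$. Let $D(s)$ be the squared distance between $(H_i,\lambda_i)(\tau_a+s)$ and $(\hat H,\hat\lambda)(s)$. Lemma 7 gives $D(0)\le Ke^{-\tau_a}$. Since $(\lambda_i-\hat\lambda)(\nu_i-\hat\nu)\le\lambda_i\nu_i$, equations (9) and (10) give $D'\le KD+Ke^{-\tau_a}$ almost everywhere.

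Thus $D(s)\to0$ for each fixed $s$ as $\tau_a\to\infty$. This is impossible, because $H_i$ is bounded and $\hat H$ is not. Each $\mu_i$ is therefore eventually positive or eventually zero.

**Case 2 ($A\preceq I$).** Set $u(\tau)=\int_0^\infty e^{-s}\lambda(\tau+s)\,ds$, so that $\lambda=u-u'$. Since $H$ is bounded, integrating (9) backward gives $H=Au-b+O(e^{-\tau})$. Consider the bounded function

$$
V=\lambda\cdot(Au-b)+\tfrac q2\|\lambda\|^2-\tfrac12u\cdot Au+\|u'\|^2 .
$$

Using (9), (10) and $\lambda'=u'-u''$, we obtain

$$
\begin{aligned}
V'&=\lambda'\cdot(\lambda'-\nu)-u'\cdot Au'+2u'\cdot u''+O(e^{-\tau})\\
&\ge\|u''\|^2+u'\cdot(I-A)u'-Ke^{-\tau}.
\end{aligned}
$$

Hence $u''$ is square integrable. For each fixed $s$, Taylor's formula then gives $u(\tau+s)-u(\tau)=s\,u'(\tau)+o(1)$. As $u$ is bounded and $s$ is arbitrary, $u'\to0$.

Let $\lambda(\tau_l)\to m$ along a sequence $\tau_l\to\infty$. Since $u'\to0$, we have $\lambda\to m$ and $H\to Am-b$ uniformly on $[\tau_l,\tau_l+1]$. Integrating the dual equation in (9) over these intervals and using (10) yields

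$$
\bar\nu:=b-(A+qI)m\ge0,\qquad m_i\bar\nu_i=0\ \text{ for all }i .
$$

If $S$ is the support of $m$, then $m_S=(A_{SS}+qI)^{-1}b_S$. There are finitely many such vectors and the limit set of $\lambda$ is connected, so $\lambda\to m$.

For $i\in S$, eventually $\mu_i>0$. For $i\notin S$, nondegeneracy gives $\bar\nu_i=G_{S,i}(y)\cdot v(y,1)\ne0$, so $H_i\to-\bar\nu_i<0$. By Lemma 7, no excursion of $i$ starts at a late time. Nor can one last forever, since then $\lambda_i'\to-\bar\nu_i<0$. Thus eventually $\mu_i=0$. ∎

### A.3 Proof of Theorem 2

By Lemma 9, it suffices to prove the following statement, which does not use (W2).

**Lemma 10 (Exceptional trajectories).** *Consider trajectories that converge to a boundary point satisfying (W1).*

*(a) For a fixed initial condition, the probability over $w$ that the trajectory is of this kind and either settles or has a degenerate limit is zero.*

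*(b) For fixed $v$, the initial conditions of those that settle form a Lebesgue null set.*

*Proof of (a).* We cover the event by countably many pieces, and show that each piece meets every line in a suitable direction at most once.

**Step 1 (A countable cover).** Fix integers $M,j$, index sets $S\subseteq\mathcal I$, an index $i\in\mathcal I$ and a coordinate $l$. Put $T=1-2^{-j}$. Let $E$ be the event that all of the following hold:

- The limit $x_1$ has active set $\mathcal I$, and $A+qI\succeq I/M$ there.
- The norms of $x_t$, $\lambda_t$ and $H=h_{\mathcal I}/(1-t)$ are at most $M$ on $[T,1)$.
- A specified one of two alternatives holds. In the *degenerate* alternative, $i\notin S$, $N=G_{S,i}$ and $N(x_1)\cdot v(x_1,1)=0$. In the *settled* alternative, $N=\nabla h_i$, and $\mu_S=\lambda_S+ch_S$, $\mu_{S^c}=0$ on $[T,1)$.
- The $l$-th coordinate of $N$ satisfies $|N_l(x_1)|\ge1/M$.

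These events are Borel, by continuous dependence on compact time intervals. By Lemmas 6 and 8, each trajectory in question belongs to one of them for all large $j$, with the other data fixed. We may therefore take $j$ large in terms of $M$. Constants below do not depend on $j$.

Take two outcomes in $E$ that differ only in the $l$-th coordinate of $\xi_j$. Their fields differ by $\phi_j(t)d$, where $d$ is parallel to the $l$-th coordinate axis, and their trajectories agree until $T$. Mark the second with a tilde and write $\delta x=x-\tilde x$, and similarly for other quantities. We will prove

$$
|N(x_1)\cdot d|\le K(1-T)\|d\|. \tag{11}
$$

The left side is at least $\|d\|/M$, so (11) forces $d=0$ for large $j$. Fubini's theorem then gives $\mathbb P(E)=0$.

**Step 2 (Comparing trajectories).** By (8), $\delta\mu\cdot\delta(h-r)\ge0$. Consequently

$$
\delta\mu\cdot\delta h\ \ge\ \delta\mu\cdot\delta r\ \ge\ \delta\lambda\cdot\delta r .
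$$

The multipliers are bounded, so Taylor expansion gives $\delta x\cdot\delta(J_h^\top\mu)=\delta\mu\cdot\delta h+O(\|\delta x\|^2)$. Equation (3) gives $\frac d{dt}\frac12\|\delta\eta\|^2\le\delta\lambda\cdot\delta r$. Adding these estimates,

$$
\frac d{dt}\,\tfrac12\big(\|\delta x\|^2+\|\delta\eta\|^2\big)\le K\|\delta x\|^2+\|\delta x\|\,\|d\| .
$$

Grönwall's inequality now yields

$$
\|\delta x_t\|+\|\delta\eta_t\|\le K(1-T)\|d\|\qquad\text{on }[T,1). \tag{12}
$$

**Step 3 (The degenerate alternative).** The function $F(y)=N(y)\cdot\tilde v(y,1)$ is $K$-Lipschitz on the set where $\|y\|\le M$ and $J_{\mathcal I}J_{\mathcal I}^\top+qI\succeq I/M$. We have $F(\tilde x_1)=0$ and $F(x_1)=-N(x_1)\cdot d$. Thus (12) implies (11).

**Step 4 (The settled alternative).** Let $s=\tau+\log(1-T)$, so that $\phi_j=(1-e^{-s})^2$. Both trajectories satisfy

$$
H'=H+J_{\mathcal I}v-J_{\mathcal I}J_S^\top(\lambda_S+ch_S),\qquad \lambda_S'=H_S+q\lambda_S .
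$$

Subtract these equations and freeze the Jacobians at $x_1$. Since $\|x_t-x_1\|\le K(1-t)$, the error is $O(\|\delta x\|+\|\delta\eta\|+(1-t)\|d\|)$. By (12), the vector $X=(\delta H,\delta\lambda_S)$ therefore obeys

$$
X'=QX+(1-e^{-s})^2\begin{pmatrix}J_{\mathcal I}(x_1)d\\0\end{pmatrix}+O\big((1-T)\|d\|\big),\qquad
Q=\begin{pmatrix}I&-A_{\mathcal IS}\\ P_S&qI\end{pmatrix},
$$

where $P_S$ selects the coordinates in $S$.

Each eigenvalue of $Q$ is either $1$ or a root of $\zeta^2-(1+q)\zeta+(a+q)$, with $a$ an eigenvalue of $A_{SS}$. All have positive real part. The matrices $Q$ range over a compact set with this property, so $\int_0^\infty\|e^{-sQ}\|\,ds\le K$.

Because $X(0)=0$ and $X$ is bounded, the integral of $e^{-sQ}(X'-QX)$ over $[0,\infty)$ vanishes. Moreover,

$$
\int_0^\infty e^{-sQ}(1-e^{-s})^2\,ds=2\big[Q(Q+I)(Q+2I)\big]^{-1}.
$$

It follows that $\|J_{\mathcal I}(x_1)d\|\le K(1-T)\|d\|$, which implies (11).

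*Proof of (b).* From some rational time $T$ on, a settled trajectory solves the $C^1$ system

$$
\dot x=v-J_S^\top(\lambda_S+ch_S),\qquad \dot\lambda_S=\frac{h_S}{(1-t)^2}+\frac{q\lambda_S}{1-t}. \tag{13}
$$

By Lemma 8, after increasing $T$ there are an integer $M$ and an index $i$ such that $(x_t,\lambda_{S,t})$ stays in

$$
\mathcal K_t=\big\{\|x\|\le M,\ \|\lambda_S\|\le M,\ \|\nabla h_i(x)\|\ge1/M,\ |h_i(x)|\le M(1-t)\big\}.
$$

These compact sets decrease to a subset of a hypersurface, so their volumes tend to zero. On them, the divergence of (13) is at least $-K$.

Let $Z$ be the closed set of states at time $T$ whose solutions of (13) stay in $\mathcal K_t$ for all $t\in[T,1)$. Liouville's formula gives $\operatorname{vol}Z\le e^K\operatorname{vol}\mathcal K_t\to0$. Hence $Z\times\mathbb R^{k-|S|}$ is null. The backward flow of (2) from $T$ to $0$ is locally Lipschitz on its domain, so it preserves null sets. A countable union over $T,M,S,i$ finishes the proof. ∎

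### A.4 Proof of Theorem 3

Choose $\epsilon>0$ with $h_i(z)\le-\epsilon$ for all $i$, and let $V=\frac12\|x-z\|^2+\frac12\|\eta\|^2$. Convexity gives $\mu\cdot J_h(x)(x-z)\ge\mu\cdot h+\epsilon\|\mu\|_1$. By (8), $\mu\cdot h-\lambda\cdot r=c\|r\|^2\ge0$. Therefore

$$
\dot V\le v\cdot(x-z)-\epsilon\|\mu\|_1\le K(1+V)-\epsilon\|\mu\|_1 .
$$

So the solution exists on $[0,1)$, $x_t$ is bounded, and $\int_0^1\|\mu\|_1\,dt<\infty$. The path has finite length and a limit $x_1$.

If $h_i(x_1)>0$, then (2) makes $\lambda_i$, and hence $\mu_i$, at least a positive multiple of $(1-t)^{-1}$ near $t=1$. This contradicts integrability, so $x_1\in C$.

When all boundary points are repelling, Theorem 2(a) and Fubini's theorem give $h(x_1)<0$ for almost every $w$ and almost every $x_0$. Lemma 6 then gives (7).

For the last assertion, use Theorem 2(b) instead. Almost surely, $x_1$ is the image of $x_T$ under the uncorrected flow for some rational $T$. That flow and the flow of (2) on $[0,T]$ have locally Lipschitz inverses. Hence $x_1$ lies in any given null set with probability zero. ∎

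## B Sticking Outside the Window

This appendix proves Theorem 5.

The uncorrected time-one map is a local diffeomorphism. For every small $\epsilon>0$, there is therefore a nonempty open set of $x_0$ whose uncorrected trajectories end in $\{h_1>0\}$ and first reach the boundary at a time $t_0\in(1-\epsilon,1)$, within distance $\epsilon$ of $y$. Until $t_0$ the corrected trajectory is the same, with $\lambda=0$. The other constraints stay inactive while it remains near $y$, so we drop them and write $h$ for $h_1$. Then

$$
\dot h=b_t-a_t\mu,\qquad a_t=\|\nabla h(x_t)\|^2,\qquad b_t=\nabla h(x_t)\cdot v(x_t,t).
$$

Below, $o(1)$ refers to $\epsilon\to0$, uniformly over these trajectories and over time.

### B.1 Below the Window

Let $\sigma<\gamma/2$. Fix a small ball around $y$, and consider times before the trajectory leaves it. The function $\chi=h-\frac\gamma2\eta$ vanishes at $t_0$. Whenever $\chi=0$ we have $h\ge0$, and

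$$
\chi'=e^{-\tau}b_t+\Big[\frac{\gamma^2}4-a_t\Big(1+\frac{c\gamma}2e^{-\tau}\Big)\Big]\eta>0 .
$$

Thus $\chi>0$, and so $h>0$, after $t_0$. The dynamics are then

$$
h'=-a_t\eta+e^{-\tau}(b_t-ca_th),\qquad \eta'=h-\gamma\eta .
$$

The coefficient matrix is uniformly close to the Hurwitz matrix $\left(\begin{smallmatrix}0&-\sigma^2\\1&-\gamma\end{smallmatrix}\right)$, the forcing is $O(e^{-\tau})$, and the initial state is zero. Hence $\|(h,\eta)\|\le K\epsilon e^{-\alpha(\tau-\tau_0)}$ for some $\alpha>0$, where $\tau_0=\tau(t_0)$. The remaining path has length at most $K\epsilon$, so it never leaves the ball, and $h(x_1)=0$. This proves case 1.

### B.2 Above the Window and Faster Schedules

In cases 2 and 3 we will choose constants $\Lambda>1$ and $R_1\in(0,1)$ independently of $\epsilon$. Let $[t_0,t^*)$ be the maximal interval, with $t^*\le1$, on which $\lambda<\Lambda$ and $\|x_t-y\|<\sqrt\epsilon$. The speed is bounded there. Consequently $\|x_t-y\|\le K\epsilon$, $a_t=\sigma^2+o(1)$, $b_t=b+o(1)$, and $\dot a_t,\dot b_t$ are bounded.

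*Claim.* For small $\epsilon$, every excursion in $[t_0,t^*)$ has $\lambda\le\Lambda-1$. None continues until $t=1$, and each that ends before $t^*$ ends with $H=h/(1-t)\ge-R_1b$.

**Step 1 (The claim in case 2).** By Lemma 7, an excursion starts with $(H,\lambda)=o(1)$. During it,

$$
H'=H+b_t-a_t(\lambda+ce^{-\tau}H),\qquad \lambda'=H+q\lambda .
$$

On bounded intervals of elapsed $\tau$-time, this solution is within $o(1)$ of the linear solution in Lemma 1. That solution has $\hat\lambda<0$ just after $L$, so the excursion lasts at most $L+o(1)$.

At its end, $\lambda=-ce^{-\tau}H=o(1)$. Its duration is thus $o(1)$ or $L+o(1)$, and correspondingly $H=o(1)$ or $H=-Rb+o(1)$. Since $R<1$, we may take $R_1=(1+R)/2$ and $\Lambda=2+\max_{[0,L]}\hat\lambda$.

**Step 2 (The claim in case 3).** During an excursion starting at $t_a$, set

$$
\zeta=\lambda-\frac{b_t}{a_t},\qquad \psi=\frac{h}{\sqrt{a_t}\,(1-t)^{p/2}},\qquad \Omega=\frac{\sqrt{a_t}}{(1-t)^{p/2}} .
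$$

Lemma 7 gives $(\zeta,\psi)=(-b/\sigma^2,0)+o(1)$ at $t_a$. Differentiation gives

$$
\dot\zeta=\Omega\psi+O(1),\qquad \dot\psi=-\Omega\zeta+\Big(\frac p{2(1-t)}+O(1)\Big)\psi .
$$

Write $\zeta+\mathrm i\psi=\varrho e^{\mathrm i\vartheta}$. While $\varrho\ge b/(2\sigma^2)$,

$$
\frac{\dot\varrho}{\varrho}=\frac{p(1-\cos2\vartheta)}{4(1-t)}+O(1),\qquad \dot\vartheta=-\Omega+O\Big(\frac1{1-t}\Big).
$$

The first equation shows that this lower bound on $\varrho$ persists. The second gives

$$
\cos2\vartheta=-\frac1{2\Omega}\frac d{dt}\sin2\vartheta+O\Big(\frac1{\Omega(1-t)}\Big).
$$

Restrict to times with $1-t\ge(1-t_a)/2$. Since $p>2$, the function $1/(\Omega(1-t))$ has size and total variation $o(1)$ there. Integration by parts gives $\int_{t_a}^t\cos2\vartheta\,\frac{dt}{1-t}=o(1)$, and hence

$$
\varrho=\Big(\frac b{\sigma^2}+o(1)\Big)\Big(\frac{1-t_a}{1-t}\Big)^{p/4}.
$$

Suppose the excursion covered this whole interval. On its second half, $\varrho$ would exceed $b_t/a_t$ by a fixed amount while $\vartheta$ made a full turn. This would force $\lambda<0$, which is impossible. The excursion is therefore confined to the interval, and throughout it

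$$
\lambda\le(1+2^{p/4})\,b/\sigma^2+o(1),\qquad |H|\le K(1-t)^{p/2-1}=o(1).
$$

Take $R_1=1/2$ and $\Lambda=2+(1+2^{p/4})b/\sigma^2$.

**Step 3 (The sample cannot escape).** Outside excursions, $\lambda\le c|h|=o(1)$. Together with the claim and $\|x_t-y\|\le K\epsilon$, this shows that $t^*=1$. The speed is bounded, so $x_1$ exists. There is at least one excursion, because the uncorrected endpoint is infeasible.

Suppose $t_1=\sup\{t:\mu_t>0\}<1$. The claim and continuity give $H(t_1)\ge-R_1b$. After $t_1$ we have $\dot h=b+o(1)$, so

$$
h(x_1)\ge(1-t_1)\big((1-R_1)b-o(1)\big)>0 .
$$

This forces $\mu>0$ near $t=1$, a contradiction. Hence infinitely many excursions occur, and their starting times accumulate at $1$. Lemma 7 gives $h\to0$ along these times, so $h(x_1)=0$. ∎
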